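\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title[Superposition for the second-order Beckmann problem]{Superposition for the second-order Beckmann problem: continuous bimartingales and localisation of all minimisers}
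\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{second-order Beckmann problem; Smirnov decomposition; superposition principle; bimartingales; leaf decompositions}
\subjclass[2020]{Primary: 49Q22, 60G44, 35Q84; secondary: 28A50, 74P05}

\begin{abstract}
We prove a second-order counterpart of Smirnov's decomposition of vector measures into curves. Every symmetric matrix measure whose double divergence is a measure is a superposition, without cancellation, of continuous random paths. The paths are sums of a forward martingale, which carries the positive part of the measure, and a backward martingale, which carries the negative part. The same construction extends the Ambrosio--Figalli--Trevisan superposition principle to diffusion matrices of arbitrary signature.

We use it to describe all minimisers of the second-order Beckmann problem in $\R^n$, including those that no transport plan induces, for arbitrary data. They are exactly the fields of continuous bimartingales. Each path runs through at most $2n+1$ faces of leaves of the derivative of a dual potential. Restricting a minimiser to a union of open faces multiplies its total load by at most $n+1$, and this factor is sharp for $n\geq2$.

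Paths as rough as Brownian motion cannot be avoided. We construct a non-zero minimiser in the plane whose support contains no curve of finite $r$-variation with $r<2$, and hence no bar, straight or curved.
\end{abstract}

\maketitle

\section{Introduction}

Our aim is to describe all minimisers of the second-order Beckmann problem. Bo\l{}botowski and Bouchitt\'e \cite{BB} showed that some minimisers can be assembled from straight bars by means of an optimal three-marginal plan. Ciosmak \cite{C} described these plans in terms of bimartingale couplings and of the leaves of the derivative of a dual potential. In the first-order theory this would settle the matter, since every optimal flow comes from a plan. In the second-order theory there are other minimisers. We therefore ask: what is a general minimiser made of, and is it still localised on the leaves?

We show that it is made of bimartingales in continuous time. Their paths may leave the leaf in which they start, but they pass through a bounded number of faces of leaves, in a prescribed order. This yields a localisation theorem for the minimisers themselves, without any assumption of absolute continuity.

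The argument rests on three observations. A matrix measure of any signature can be approximated by a Markov chain whose increments split into a martingale part for the chain and a martingale part for its reversal. In the limit, a uniformly shifted grid of times allows both martingale properties to be used in a single computation. Finally, along the paths of a minimiser the signature of the current face can only decrease.

\subsection{Classical Beckmann problem and decomposition into curves}

Smirnov \cite{S} proved that a vector measure whose divergence is a measure is a superposition of rectifiable curves, with no cancellation of mass. Some curves run from the source to the sink, and the rest form a divergence-free part. For a minimiser of the classical Beckmann problem the latter part vanishes, and the curves are segments of transport rays; see \cite[Chapter 4]{San}. It is this theorem that transfers localisation from optimal plans to optimal flows.

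\subsection{Second-order Beckmann problem}

\subsubsection{Minimisers and plans}\label{s:plans}

Let $\mathcal S^{n\times n}$ be the space of symmetric matrices with the Schatten $1$-norm $\norm{\cdot}_1$. The positive and negative parts of $a\in\mathcal S^{n\times n}$ are denoted by $a^+,a^-$. For a finite $\mathcal S^{n\times n}$-valued measure $\rho$ we write $\abs\rho$ for its variation and $\norm\rho_1=\abs\rho(\R^n)$. If $\rho=a\abs\rho$, then $\rho^\pm=a^\pm\abs\rho$.

Let $\mu,\nu\in\mathcal P_2(\R^n)$ have the same barycentre. By a \emph{minimiser} we mean a solution of
\begin{equation}\label{e:beck}
\mathcal J(\mu,\nu)=\min\big\{\norm\rho_1\mid \dv^2\rho=\nu-\mu\big\}.
\end{equation}
By \cite[Proposition 2.1]{BB} the minimum is attained and
\begin{equation}\label{e:dual}
\mathcal J(\mu,\nu)=\max\Big\{\int u\,d(\nu-\mu)\mid u\in\mathcal C^{1,1}(\R^n),\ Du\text{ is $1$-Lipschitz}\Big\}.
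\end{equation}
A maximiser is called an \emph{optimal potential}. A \emph{bar} is a measure
\begin{equation}\label{e:bar}
T(x,z)=\int_0^1(1-t)(z-x)(z-x)^*\,\delta_{x+t(z-x)}\,dt .
\end{equation}
It satisfies $\int\langle D^2\phi,dT(x,z)\rangle=\phi(z)-\phi(x)-\langle D\phi(x),z-x\rangle$. A \emph{plan} is the law of a triple $(X,Y,Z)$ with $X\sim\mu$, $Y\sim\nu$, $\E(Z\mid X)=X$ and $\E(Z\mid Y)=Y$. According to \cite[Theorem 1.1, Corollary 1.2]{BB}, the least value of $\frac12\E(\norm{Z-X}^2+\norm{Z-Y}^2)$ over plans is $\mathcal J(\mu,\nu)$, and each optimal plan induces the minimiser $\E(T(X,Z)-T(Y,Z))$.

A classical example from plate theory \cite{TW}, the square twisted by forces at its corners, shows that this construction misses some minimisers. In the plane let
\[
\mu=\tfrac12(\delta_{e_2}+\delta_{-e_2}),\quad \nu=\tfrac12(\delta_{e_1}+\delta_{-e_1}),\quad
\rho=\tfrac14(e_1e_1^*-e_2e_2^*)\mathbf 1_{\{\abs{x_1}+\abs{x_2}\leq1\}}\,dx .
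\]
Integration in the variables $x_1\pm x_2$ gives $\dv^2\rho=\nu-\mu$, and the potential $\frac12(x_1^2-x_2^2)$ shows that $\rho$ is a minimiser. Optimal plans have $Z=(Y_1,X_2)$, so their bars lie on the boundary of $[-1,1]^2$. Moreover, $\dv^2\rho^+$ is not a measure. One therefore cannot treat $\rho^+$ and $\rho^-$ separately by the theory of non-negative diffusion matrices.

\subsubsection{Two-way martingales}

Let $\Omega$ be the set of quadruples $\omega=(\zeta,X,M,N)$, where $\zeta\in[0,\infty)$, the maps $X,M,N\colon[0,\infty)\to\R^n$ are continuous and constant on $[\zeta,\infty)$, and $M_0=N_0=0$. With locally uniform convergence it is a Polish space. The $\sigma$-algebra $\mathcal F_t$ is generated by the stopped path $\omega^t=(\zeta\wedge t,X_{\cdot\wedge t},M_{\cdot\wedge t},N_{\cdot\wedge t})$. The \emph{reversal} of $\omega$ is $\hat\omega=(\zeta,\hat X,\hat M,\hat N)$, where
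\[
\hat X_t=X_{\zeta-t},\qquad \hat M_t=N_{\zeta-t}-N_\zeta,\qquad \hat N_t=M_{\zeta-t}-M_\zeta\qquad\text{for }t\leq\zeta .
\]
Reversal is a continuous involution that exchanges the roles of $M$ and $N$. The image of a measure $\PP$ under it is denoted by $\hat\PP$.

\begin{definition}
A finite non-negative measure $\PP$ on $\Omega$ is \emph{two-way} if $M$ is an $L^2$-bounded $(\mathcal F_t)$-martingale both under $\PP$ and under $\hat\PP$. It runs \emph{from $\mu$ to $\nu$} if $X_0\sim\mu$ and $X_\zeta\sim\nu$. It is a \emph{two-way martingale} if, in addition, $X=X_0+M+N$ almost surely.
\end{definition}

We write $\E$ for the integral against $\PP$, whatever its mass. Let $[M]$ be the matrix-valued quadratic variation of $M$, and put $[N]_t=[\hat M]_\zeta-[\hat M]_{\zeta-t}$. The \emph{occupation measure}, the \emph{field} and the \emph{energy} of a two-way measure are
\begin{gather*}
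m_\PP(A)=\E\int_0^\zeta\mathbf 1_A(X_t)\,dt,\qquad
\rho_\PP(A)=\frac12\E\int_0^\zeta\mathbf 1_A(X_t)\,d\big([M]_t-[N]_t\big),\\
\mathcal E(\PP)=\tfrac12\E\big(\norm{M_\zeta}^2+\norm{N_\zeta}^2\big).
\end{gather*}
Clearly $\norm{\rho_\PP}_1\leq\mathcal E(\PP)$. A two-way measure is a \emph{two-way diffusion} with coefficients $a\colon\R^n\to\mathcal S^{n\times n}$ and $b\colon\R^n\to\R^n$ if almost surely, for $t\leq\zeta$,
\begin{equation}\label{e:diff}
\begin{gathered}
X_t=X_0+\int_0^tb(X_s)\,ds+M_t+N_t,\\
[M]_t=2\int_0^ta^+(X_s)\,ds,\qquad [N]_t=2\int_0^ta^-(X_s)\,ds .
\end{gathered}
\end{equation}
In that case $\rho_\PP=a\,m_\PP$. If $a,b$ are bounded, the paths are H\"older continuous with every exponent below $1/2$.

\subsubsection{Superposition}

Our first result is the analogue of Smirnov's theorem.

\begin{theorem}\label{t:smirnov}
Let $m,\mu,\nu$ be finite non-negative measures on $\R^n$, and let $a\colon\R^n\to\mathcal S^{n\times n}$ and $b\colon\R^n\to\R^n$ be bounded Borel maps such that
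\begin{equation}\label{e:eq}
\dv^2(am)-\dv(bm)=\nu-\mu .
\end{equation}
Then $m=m_\PP+m_\QQ$ for two-way diffusions $\PP,\QQ$ with coefficients $a,b$ such that
\begin{enumerate}[label=(\roman*)]
\item $\PP$ runs from $\mu$ to $\nu$,
\item under $\QQ$ we have $\zeta=1$, and the law of $X_t$ does not depend on $t$.
\end{enumerate}
In particular, for every finite $\mathcal S^{n\times n}$-valued measure $\rho$ with $\dv^2\rho=\nu-\mu$ there are two-way martingales $\PP,\QQ$ satisfying \textup{(i)}, \textup{(ii)} and
\[
\rho=\rho_\PP+\rho_\QQ,\qquad \dv^2\rho_\QQ=0,\qquad \norm\rho_1=\mathcal E(\PP)+\mathcal E(\QQ).
\]
\end{theorem}

The time-dependent version reads as follows. For $a\geq0$ we have $N=0$, and it reduces to \cite[Theorem 2.5]{T}.

\begin{theorem}\label{t:fp}
Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\R^n$ that solves, in the sense of distributions,
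\[
\partial_t\mu_t=\dv^2(a_t\mu_t)-\dv(b_t\mu_t),
\]
where $a,b$ are Borel and $\int_0^1\!\int(\norm{a_t}_1+\norm{b_t})\,d\mu_t\,dt<\infty$. The symmetric matrices $a_t(x)$ may have any signature. Then there is a two-way probability measure with $\zeta=1$ that satisfies \eqref{e:diff}, with $a_s,b_s$ in place of $a,b$, and for which $X_t\sim\mu_t$ for all $t\in[0,1]$.
\end{theorem}

\subsubsection{Cells and continuous bimartingales}

Let $u$ have $1$-Lipschitz derivative and put
\[
q_1(x)=\tfrac12\big(x+Du(x)\big),\qquad q_2(x)=\tfrac12\big(x-Du(x)\big).
\]
The \emph{leaves} of $Du$ are the maximal sets on which it preserves distances. They are closed and convex \cite[Corollary 2.5]{C21}, and two leaves that meet do so in a common face \cite[Lemma 2.2]{C}. Hence the smallest face $F(x)$ containing $x$ of a leaf through $x$ does not depend on the choice of the leaf. We call the sets $F(x)$ \emph{cells}. Their relative interiors $\ri F$ partition $\R^n$, with no exceptional set. We regard cells as points of the Polish space $CC(\R^n)$ of non-empty closed convex sets with the Wijsman topology.

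Let $V(F)_i$ be the tangent space of the convex set $q_i(F)$. The tangent space of $F$ is the orthogonal sum of $V(F)_1$ and $V(F)_2$, on which the linear part of $Du|_F$ is $\mathrm{Id}$ and $-\mathrm{Id}$ respectively; see Lemma \ref{l:cells}. The \emph{signature} of $F$ is
\[
\sig F=\dim V(F)_1-\dim V(F)_2\in\{-n,\dots,n\}.
\]

\begin{definition}
A \emph{$u$-bimartingale} is a two-way martingale for which $M=q_1(X)-q_1(X_0)$ and $N=q_2(X)-q_2(X_0)$.
\end{definition}

Thus $q_1(X)$ is a martingale forwards in time, and $q_2(X)$ is a martingale backwards in time. If $Du=P_{V_1}-P_{V_2}$ for an orthogonal splitting $\R^n=V_1\oplus V_2$, then $q_i=P_{V_i}$, and the law of $(X_0,X_\zeta)$ is a bimartingale coupling in the sense of \cite{C}. The existence of such a coupling is equivalent to the convex-concave order $\mu\prec_{c-c}\nu$, see \cite[Theorem 3.13]{C}. This order means that $\int f\,d\mu\leq\int f\,d\nu$ for all $f$ of at most quadratic growth that are convex along $V_1$ and concave along $V_2$.

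\subsubsection{Characterisation of minimisers}

Below, $\norm\cdot_{TV}$ is the total variation of a signed measure.

\begin{theorem}\label{t:min}
Let $\mu,\nu\in\mathcal P_2(\R^n)$ have the same barycentre, and let $u$ be an optimal potential. For a finite $\mathcal S^{n\times n}$-valued measure $\rho=a\abs\rho$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item\label{i:min} $\rho$ is a minimiser,
\item\label{i:bim} $\rho=\rho_\PP$ for a $u$-bimartingale $\PP$ from $\mu$ to $\nu$,
\item\label{i:point} $\dv^2\rho=\nu-\mu$, and for $\abs\rho$-almost every $x$ the ranges of $a^+(x)$ and $a^-(x)$ lie in $V(F(x))_1$ and $V(F(x))_2$ respectively.
\end{enumerate}
For every minimiser $\rho$ there exist a measure $\theta$ of mass at most $2n+1$ on the set of cells, and measurable families $\mu_F,\nu_F\in\mathcal P_2(F)$ and $\rho_F$, such that
\[
\rho=\int\rho_F\,d\theta(F),\qquad \nu-\mu=\int(\nu_F-\mu_F)\,d\theta(F),
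\]
and for $\theta$-almost every $F$:
\begin{enumerate}[label=(\alph*)]
\item\label{i:a} $\rho_F$ is concentrated on $\ri F$ and is a minimiser for $\mu_F,\nu_F$,
\item\label{i:b} $\mu_F\prec_{c-c}\nu_F$ in the affine hull of $F$, with respect to $V(F)_1,V(F)_2$.
\end{enumerate}
Moreover,
\begin{equation}\label{e:cost}
\mathcal J(\mu,\nu)=\frac12\int\norm{C_F}_1\,d\theta(F),\qquad\text{where } C_F=\int xx^*\,d(\nu_F-\mu_F)(x).
\end{equation}
Finally, if a Borel set $A$ is a union of relative interiors of cells, then $\dv^2(\mathbf 1_A\rho)$ is a measure and
\begin{equation}\label{e:load}
\norm{\dv^2(\mathbf 1_A\rho)}_{TV}\leq(n+1)\norm{\dv^2\rho}_{TV}.
\end{equation}
For $n\geq2$ the constant $n+1$ cannot be lowered.
\end{theorem}

A formula of the type \eqref{e:cost} is proved in \cite[Theorem 1.1]{C} when all three marginals of some optimal plan are absolutely continuous. There the measures on the leaves are conditional measures of $\mu$ and $\nu$. Here they are the distributions of the points at which paths enter and leave a cell, so they include the forces that neighbouring cells exert on each other.

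\subsection{Relation to optimal grillage}

In the plane, a minimiser is the bending moment of an optimally designed plate, and the minimisers induced by plans are the optimal grillages. The twisted square is not such a grillage, but it is still a continuum of interacting straight beams. One might hope that every optimal plate consists of beams, perhaps curved ones. This is false.

For $r\geq1$, the \emph{$r$-variation} of a continuous curve $\gamma$ is the supremum of the sums $\sum\norm{\gamma(t_{i+1})-\gamma(t_i)}^r$ over increasing finite sequences $(t_i)$.

\begin{theorem}\label{t:rough}
There exist a compactly supported $\nu\in\mathcal P(\R^2)$ with barycentre $0$ and a non-zero, positive semi-definite minimiser for $\delta_0,\nu$ whose support is compact and contains no non-constant curve of finite $r$-variation, for any $r\in[1,2)$.
\end{theorem}

Thus the H\"older threshold $1/2$ in Theorem \ref{t:smirnov} cannot be raised, even for minimisers. Together, the two theorems give an approximation result in which no probability appears. Its first-order model is in \cite{SH}.

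\begin{corollary}\label{c:jets}
Suppose that a compact set $K\subset\R^n$ contains no non-constant curve that is H\"older continuous with every exponent below $1/2$. Then the triples $(\phi,D\phi,D^2\phi)|_K$, with $\phi\in\mathcal C_c^\infty(\R^n)$, are dense in $\mathcal C(K,\R\times\R^n\times\mathcal S^{n\times n})$. For $n\geq2$ it is not enough to exclude the curves that are H\"older continuous with some exponent above $1/2$.
\end{corollary}

\subsection{Further research}

The construction for Theorem \ref{t:rough} stops a small amount of mass at every scale. We do not know whether this can be avoided.

\begin{question}
Let $\mu\neq\nu$ be finitely supported measures in $\R^n$ with the same barycentre. Does the support of every minimiser contain a non-constant rectifiable curve?
\end{question}

\subsection{Literature}

The closest work is \cite{C}, from which we take the geometry of leaves and the notion of a bimartingale coupling. Our use of the signature develops the comparison of dimensions in \cite[Corollaries 2.10 and 2.20]{C}. The formula $Z=q_2(X)+q_1(Y)$ for optimal plans is in \cite[Corollary 1.2]{BB}, and \cite[Theorem 1.1]{B} characterises optimal plans by means of it. The latter result is the one-step counterpart of the equivalence of \ref{i:min} and \ref{i:bim}.

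For $a\geq0$, representations of solutions by processes go back to \cite{E,KS} and, in the form of the superposition principle, to \cite{A,F,T}. Weaker integrability conditions are treated in \cite{BRS}, and an application to martingale transport is given in \cite{HT}. Splitting a process into a forward and a backward martingale in order to control its paths is an idea of Lyons and Zheng \cite{LZ}.

Indefinite diffusion matrices occur in the signed diffusive transport of \cite{BBV} and in the evolution of Husimi functions \cite{D}. For smooth coefficients and a smooth positive density, a negative diffusion can be traded for a positive one and a drift involving the logarithmic derivative of the density, as in Nelson's time reversal \cite{N}; see also \cite{DF}. No such drift is available under our assumptions. Friederich and Tyagi \cite{FT} examine whether Husimi functions can be represented by path measures with boundary data at both ends of the time interval. Theorem \ref{t:fp} provides trajectories for every solution with integrable coefficients, but we do not claim that they have the particular form sought there.

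\subsection{Organisation of the paper}

Section \ref{s:two} proves a Dynkin formula for two-way measures. Theorems \ref{t:smirnov} and \ref{t:fp} are proved in Section \ref{s:super}. Section \ref{s:min} studies cells and $u$-bimartingales, and ends with the proof of Theorem \ref{t:min}. Section \ref{s:rough} contains the proofs of Theorem \ref{t:rough} and Corollary \ref{c:jets}.

\section{Two-way martingales and their fields}\label{s:two}

\subsection{Random divisions}

Let $\PP$ be a two-way measure. Stopping times refer to the completed right-continuous version of $(\mathcal F_t)$. For this filtration $M$ is still a martingale and $\zeta$ is a stopping time. Doob's inequality for $M$ and $\hat M$ shows that $\sup_t\norm{M_t}$ and $\sup_t\norm{N_t}$ are square integrable.

A time fixed in advance need not correspond to a stopping time of the reversed path, as $\zeta$ is random. We therefore randomise the grid. Fix $h>0$, and let $U$ be uniform on $(0,h)$ and independent of the path. The points of $U+h\Z$ divide $[0,\zeta]$ into a finite family $\mathcal D_h$ of closed intervals. Given the path, the law of $\mathcal D_h$ is invariant under $t\mapsto\zeta-t$. Hence, for Borel $\Psi$,
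\begin{equation}\label{e:sym}
\E\sum_{[s,t]\in\mathcal D_h}\Psi(X_t,N_s-N_t)=\hat\E\sum_{[s,t]\in\mathcal D_h}\Psi(X_s,M_t-M_s)
\end{equation}
whenever one of the sums is integrable. Here $\hat\E$ refers to $\hat\PP$, and both expectations include $U$. If $\Psi(\cdot,0)=0$, then, given $U$, the sum on the right may be taken over a deterministic grid, because paths are constant after $\zeta$.

\subsection{Dynkin formula}

\begin{lemma}\label{l:dynkin}
Let $\PP$ be a two-way measure from $\mu$ to $\nu$ that satisfies the first equation in \eqref{e:diff}, with $b\in L^1(m_\PP)$. Then
\[
\dv^2\rho_\PP-\dv(b\,m_\PP)=\nu-\mu .
\]
In particular, $\dv^2\rho_\PP=\nu-\mu$ for every two-way martingale from $\mu$ to $\nu$.
\end{lemma}

\begin{proof}
Let $\phi\in\mathcal C_c^\infty(\R^n)$. For $[s,t]\in\mathcal D_h$ put $Z=X_s+M_t-M_s$ and $Z'=X_t+N_s-N_t$. Then $Z'-Z=\int_s^tb(X_r)\,dr$ and
\[
\phi(X_t)-\phi(X_s)=\big(\phi(Z)-\phi(X_s)\big)+\big(\phi(Z')-\phi(Z)\big)-\big(\phi(Z')-\phi(X_t)\big).
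\]
We sum over $\mathcal D_h$, take expectations and let $h\to0$. By It\^o's formula, the first terms contribute
\[
\frac12\E\sum_{[s,t]\in\mathcal D_h}\int_s^t\big\langle D^2\phi(X_s+M_r-M_s),d[M]_r\big\rangle .
\]
This tends to $\frac12\E\int_0^\zeta\langle D^2\phi(X_r),d[M]_r\rangle$, by continuity of paths and dominated convergence. By \eqref{e:sym}, the same argument under $\hat\PP$ shows that the contribution of the last terms tends to $-\frac12\E\int_0^\zeta\langle D^2\phi(X_r),d[N]_r\rangle$. The sum of the middle terms is bounded by $\sup\norm{D\phi}\int_0^\zeta\norm{b(X_r)}\,dr$ and converges to $\int_0^\zeta\langle D\phi(X_r),b(X_r)\rangle\,dr$.
\end{proof}

\section{Superposition}\label{s:super}

\subsection{Paths from the source to the sink}

\begin{proposition}\label{p:paths}
Under the assumptions of Theorem \ref{t:smirnov} there is a two-way diffusion $\PP$ from $\mu$ to $\nu$, with coefficients $a,b$, such that $m_\PP\leq m$.
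\end{proposition}

\begin{proof}
Let $\kappa_\eps$, $\eps\in(0,1)$, be a standard smooth mollifier supported in $B(0,\eps)$, and put $\eta=\eps^4$. Constants $C$ do not depend on $\eps$.

\emph{Step 1: an exact discrete balance.} A \emph{step} is a point $e=(\xi,w,r,r')$ of
\[
H=\R^n\times B(0,\eps)\times\{-1,1\}^n\times\{-1,1\}^n .
\]
Let $\Theta$ be the product of $\eta^{-2}m$, of $\kappa_\eps\,dw$, and of the uniform probabilities in $r$ and $r'$. Put
\begin{align*}
\alpha(e)&=\eta\sqrt{2a^+(\xi)}\,r, & y(e)&=\xi+w+\alpha(e)+\tfrac12\eta^2b(\xi),\\
\beta(e)&=\eta\sqrt{2a^-(\xi)}\,r', & x(e)&=\xi+w-\beta(e)-\tfrac12\eta^2b(\xi).
\end{align*}
The step $e$ leads from $x(e)$ to $y(e)$. Note that $x(e)$ does not depend on $r$, and $y(e)$ does not depend on $r'$.

The density of $y_\#\Theta-x_\#\Theta$ at $z$ is the integral, against $m$ and the uniform laws of $r,r'$, of
\[
\eta^{-2}\Big(\kappa_\eps\big(z-\xi-\alpha-\tfrac12\eta^2b(\xi)\big)-\kappa_\eps\big(z-\xi+\beta+\tfrac12\eta^2b(\xi)\big)\Big).
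\]
Expand $\kappa_\eps$ to second order at $z-\xi$. The average over $r,r'$ equals
\[
\langle a(\xi),D^2\kappa_\eps(z-\xi)\rangle-\langle b(\xi),D\kappa_\eps(z-\xi)\rangle,
\]
up to an error whose norm in $L^1(dz)$ is at most $C\eta\eps^{-3}=C\eps$. By \eqref{e:eq},
\[
y_\#\Theta-x_\#\Theta=(\nu-\mu)*\kappa_\eps+g_\eps,\qquad\norm{g_\eps}_{L^1}\leq C\eps .
\]
The measures $\mu_\eps=\mu*\kappa_\eps+g_\eps^-$ and $\nu_\eps=\nu*\kappa_\eps+g_\eps^+$ converge weakly to $\mu$ and $\nu$, and
\begin{equation}\label{e:balance}
\lambda:=x_\#\Theta+\nu_\eps=y_\#\Theta+\mu_\eps .
\end{equation}

\emph{Step 2: a chain that can be read in both directions.} Disintegration gives sub-probability kernels $K,K'$ from $\R^n$ to $H$ with
\[
\Theta(de)\,\delta_{x(e)}(dz)=\lambda(dz)K(z,de),\qquad \Theta(de)\,\delta_{y(e)}(dz)=\lambda(dz)K'(z,de).
\]
By \eqref{e:balance}, $f_0=1-K'(\cdot,H)$ and $f_1=1-K(\cdot,H)$ are the densities of $\mu_\eps$ and $\nu_\eps$ with respect to $\lambda$. Consider strings $(z_0,e_1,z_1,\dots,e_k,z_k)$ with $x(e_i)=z_{i-1}$ and $y(e_i)=z_i$. Applying the two identities above $k$ times, we find that the measure
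\[
\Lambda_k=\lambda(dz_0)K(z_0,de_1)\cdots K(z_{k-1},de_k)
\]
on such strings also equals $\lambda(dz_k)K'(z_k,de_k)\cdots K'(z_1,de_1)$. Let
\[
\Pi_\eps=\sum_{k\geq0}f_0(z_0)f_1(z_k)\Lambda_k .
\]

Run a Markov chain that starts from $\mu_\eps$ and, when at $z$, takes a step according to $K(z,\cdot)$ or stops with probability $f_1(z)$. Let $G_k$ be the expected counting measure of its positions up to time $k$, with no position counted after stopping. Then $G_0=\mu_\eps\leq\lambda$, and $G_k\leq\lambda$ implies
\[
G_{k+1}=\mu_\eps+y_\#(G_kK)\leq\mu_\eps+y_\#\Theta=\lambda .
\]
So the expected counting measure of the steps is at most $\lambda K=\Theta$, which is finite. The chain therefore stops almost surely, and $\Pi_\eps$ is its law. By symmetry, under $\Pi_\eps$ the string read backwards is the chain that starts from $\nu_\eps$ and moves by $K'$. In particular $z_0\sim\mu_\eps$ and $z_k\sim\nu_\eps$.

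Under $\Theta$ the vector $r$ is independent of $(\xi,w,r')$, and this triple determines $x(e)$. Hence, given the earlier history of the forward chain, the fact that it makes an $i$-th step, and the component $\xi$ of $e_i$, the vector $\alpha(e_i)$ is centred with covariance $2\eta^2a^+(\xi)$. The same holds for $\beta$ and $a^-$ in the backward chain.

\emph{Step 3: compactness.} Turn a string into an element of $\Omega$ by setting
\[
\zeta=k\eta^2,\quad X_{i\eta^2}=z_i,\quad M_{i\eta^2}=\sum_{j\leq i}\alpha(e_j),\quad N_{i\eta^2}=\sum_{j\leq i}\beta(e_j),
\]
and interpolating linearly. For $t\in((i-1)\eta^2,i\eta^2]$ let $\xi_t$ be the first component of $e_i$. Writing $\E_\eps$ for the integral against $\Pi_\eps$, we have, for $t\leq\zeta$ and Borel $\psi\geq0$,
\begin{gather}
X_t=X_0+\int_0^tb(\xi_s)\,ds+M_t+N_t,\qquad \norm{X_t-\xi_t}\leq C\eps,\label{e:disc}\\
\E_\eps\int_0^\zeta\psi(\xi_s)\,ds\leq\int\psi\,dm .\label{e:occ}
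\end{gather}
In particular $\E_\eps\zeta\leq m(\R^n)$. At the times $i\eta^2$, both $M$ and $\hat M$ are martingales with increments bounded by $C\eta$. Burkholder's inequality gives
\begin{equation}\label{e:four}
\E_\eps\norm{M_t-M_s}^4+\E_\eps\norm{\hat M_t-\hat M_s}^4\leq C\abs{t-s}^2\quad\text{for all }s,t.
\end{equation}
Thus the laws of $X_0,\zeta,M,\hat M$ are tight. The path $N$ is a continuous function of $(\zeta,\hat M)$, and the drift in \eqref{e:disc} is uniformly Lipschitz. So along a sequence $\eps\to0$ the laws on $\Omega$ converge weakly to a measure $\PP$ with $X_0\sim\mu$ and $X_\zeta\sim\nu$. Using \eqref{e:disc} and \eqref{e:occ} with $\psi\in\mathcal C_c(\R^n)$, and lower semicontinuity, we get $m_\PP\leq m$.

\emph{Step 4: the limit.} Let $s<t$, and let $\Phi$ be bounded and continuous on $\Omega$. By Step 2, both
\[
\E_\eps\big[\Phi(\omega^s)(M_t-M_s)\big]
\]
and
\[
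\E_\eps\Big[\Phi(\omega^s)\Big((M_t-M_s)(M_t-M_s)^*-2\int_{s\wedge\zeta}^{t\wedge\zeta}a^+(\xi_r)\,dr\Big)\Big]
\]
vanish if, outside $\Phi$, the times $s,t$ are rounded up to multiples of $\eta^2$. Hence they tend to zero.

Let $\tilde a$ be continuous with compact support. By \eqref{e:disc} and \eqref{e:occ}, replacing $a^+(\xi_r)$ by $\tilde a(X_r)$ changes the second expression by at most $C\norm{a^+-\tilde a}_{L^1(m)}+o(1)$. The integrands are then continuous on $\Omega$ and uniformly integrable, by \eqref{e:four}, so we may pass to the limit. Since $m_\PP\leq m$, we may afterwards let $\tilde a\to a^+$ in $L^1(m)$. It follows that under $\PP$ the process $M$ is a martingale with the quadratic variation stated in \eqref{e:diff}. It is bounded in $L^2$ because $\E\zeta<\infty$. The backward chain gives the corresponding statement for $\hat\PP$ and $a^-$.

In the same way, for $\tilde b$ continuous with compact support and each $t$,
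\[
\E\Big[1\wedge\Big\lVert X_t-X_0-M_t-N_t-\int_0^{t\wedge\zeta}\tilde b(X_s)\,ds\Big\rVert\Big]\leq\norm{b-\tilde b}_{L^1(m)} .
\]
Letting $\tilde b\to b$ proves the first equation in \eqref{e:diff}.
\end{proof}

\subsection{Proofs of Theorems \ref{t:fp} and \ref{t:smirnov}}

\begin{proof}[Proof of Theorem \ref{t:fp}]
Extend $a,b$ by zero to $\R\times\R^n$ and put $g=1+\norm a_1+\norm b$. In $\R^{1+n}$ consider the finite measure $m=g\,\mu_t\,dt$, carried by $[0,1]\times\R^n$, and the bounded coefficients $a'=g^{-1}(0\oplus a)$ and $b'=g^{-1}(1,b)$. The equation and weak continuity give
\[
\dv^2(a'm)-\dv(b'm)=\delta_1\otimes\mu_1-\delta_0\otimes\mu_0 .
\]
Let $\PP$ be given by Proposition \ref{p:paths}, and write its paths as $(S,X)$. The first components of both martingales have zero quadratic variation, so they vanish. Thus $S_s=\int_0^sg^{-1}(S_r,X_r)\,dr$ increases strictly from $0$ to $1$ on $[0,\zeta]$. Let $\tau_t$ be the time at which it equals $t$.

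Each $\tau_t$ is a stopping time. Each $\zeta-\tau_{1-t}$ is a stopping time of the reversed path, namely the time at which its first coordinate reaches $1-t$. By optional sampling, the spatial components, read at the times $\tau_t$, define a two-way measure with lifetime $1$. The substitution $dt=g^{-1}ds$ yields \eqref{e:diff}. It also shows that, for Borel $\psi\geq0$,
\[
\E\int_0^1\psi(t,X_{\tau_t})\,dt=\int\psi g^{-1}\,dm_\PP\leq\int_0^1\!\!\int\psi\,d\mu_t\,dt .
\]
Both sides are integrals against probability measures, so equality holds. Hence $X_{\tau_t}\sim\mu_t$ for almost every $t$, and by continuity for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smirnov}]
Take $\PP$ from Proposition \ref{p:paths}. By Lemma \ref{l:dynkin}, $m_\PP$ also solves \eqref{e:eq}. So $m-m_\PP$ is a non-negative stationary solution of the equation in Theorem \ref{t:fp}. If it is zero, take $\QQ=0$. Otherwise that theorem, applied after normalisation, provides $\QQ$.

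For the last assertion take $m=\abs\rho$, $\rho=am$ and $b=0$. As $\norm a_1=1$ almost everywhere, the energies of $\PP$ and $\QQ$ are the masses of $m_\PP$ and $m_\QQ$. Lemma \ref{l:dynkin} gives $\dv^2\rho_\QQ=0$.
\end{proof}

\section{Description of minimisers}\label{s:min}

\subsection{Cells}

Let $u$ have $1$-Lipschitz derivative. Then $q_1,q_2$ are monotone and $1$-Lipschitz. We need two further facts from \cite{C}. First, by \cite[Lemma 2.3]{C}, the tangent space of a leaf $\mathcal S$ has an orthogonal splitting $V_1\oplus V_2$ such that
\begin{equation}\label{e:leaf}
q_i(y)-q_i(x)=P_{V_i}(y-x)\quad\text{and}\quad x+P_{V_1}(y-x)\in\mathcal S\qquad\text{for }x,y\in\mathcal S .
\end{equation}
Second, by \cite[Lemma 2.6]{C} and its proof, the function
\begin{multline*}
\Delta(x,y,z)=\tfrac12\norm{z-x}^2+\tfrac12\norm{z-y}^2\\
+u(x)+\langle Du(x),z-x\rangle-u(y)-\langle Du(y),z-y\rangle
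\end{multline*}
is non-negative, and it can vanish only if
\begin{equation}\label{e:contact}
q_2(z)=q_2(x)\quad\text{and}\quad q_1(z)=q_1(y).
\end{equation}

\begin{lemma}\label{l:cells}
The cells have the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{i:prod} The map $(q_1,q_2)$ is an affine bijection of each cell $F$ onto $q_1(F)\times q_2(F)$. The spaces $V(F)_1,V(F)_2$ are orthogonal, their sum is the tangent space of $F$, and $q_i(y)-q_i(x)=P_{V(F)_i}(y-x)$ for $x,y\in F$.
\item\label{i:borel} The maps $x\mapsto F(x)$ and $x\mapsto\sig F(x)$ are Borel.
\item\label{i:bary} A probability measure that has barycentre $x$ and is concentrated on $\{z\mid q_2(z)=q_2(x)\}$ is concentrated on $F(x)$.
\item\label{i:order} If $z\in F(x)\cap F(y)$ satisfies \eqref{e:contact}, then $\sig F(x)\geq\sig F(y)$, with equality only if $F(x)=F(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
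For leaves, \ref{i:prod} is a restatement of \eqref{e:leaf}. It passes to cells, since the faces of a product of convex sets are the products of faces.

A point $y$ lies in $F(x)$ if and only if, for some integer $k\geq1$, the points $y$ and $x-(y-x)/k$ lie in a common leaf, that is, $Du$ preserves their distance. Thus $\{(x,y)\mid y\in F(x)\}$ is $\sigma$-compact. By projection, so are the sets $\{x\mid F(x)\cap O\neq\emptyset\}$ for open $O$, and the sets $\{x\mid\dim q_i(F(x))\geq k\}$. This gives \ref{i:borel}.

On the set in \ref{i:bary} the map $Du$ is a translation, so this set lies in a leaf through $x$. A probability measure on a closed convex set is concentrated on the smallest face that contains its barycentre, as one sees by using supporting hyperplanes and induction on the dimension.

In \ref{i:order}, the cell $F(z)$ is a face of both $F(x)$ and $F(y)$. Hence $q_i(F(z))$ is a face of both $q_i(F(x))$ and $q_i(F(y))$. Since $q_2(z)=q_2(x)$ lies in $\ri q_2(F(x))$, we have $q_2(F(z))=q_2(F(x))$. Likewise $q_1(F(z))=q_1(F(y))$. So $q_1(F(y))$ is a face of $q_1(F(x))$, and $q_2(F(x))$ is a face of $q_2(F(y))$. The claim follows, because a proper face has smaller dimension and $F=q_1(F)+q_2(F)$.
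\end{proof}

\subsection{Continuous bimartingales}

From now on $\mu,\nu,u$ are as in Theorem \ref{t:min}, and $\mathcal J=\mathcal J(\mu,\nu)$. For a two-way martingale and $s\leq t$ we put
\[
Z_{s,t}=X_s+M_t-M_s=X_t+N_s-N_t .
\]

\begin{lemma}\label{l:energy}
Every two-way martingale $\PP$ from $\mu$ to $\nu$ satisfies $\mathcal E(\PP)\geq\norm{\rho_\PP}_1\geq\mathcal J$. If $\mathcal E(\PP)=\mathcal J$, then $\PP$ is a $u$-bimartingale, and almost surely
\begin{equation}\label{e:allst}
q_2(Z_{s,t})=q_2(X_s)\quad\text{and}\quad q_1(Z_{s,t})=q_1(X_t)\qquad\text{for all }s\leq t.
\end{equation}
\end{lemma}

\begin{proof}
The inequalities follow from Lemma \ref{l:dynkin}. Given $U$, the sum
\[
\sum_{[s,t]\in\mathcal D_h}\langle Du(X_s),M_t-M_s\rangle
\]
is a martingale transform. Its square function is integrable, since $\sup_t\norm{X_t}\in L^2$ and $Du$ grows at most linearly. By the Burkholder--Davis--Gundy inequality the transform is uniformly integrable, so the sum has mean zero. By \eqref{e:sym}, so does $\sum\langle Du(X_t),N_s-N_t\rangle$. Using orthogonality of martingale increments, and \eqref{e:sym} once more, we obtain
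\[
\E\sum_{[s,t]\in\mathcal D_h}\Delta(X_s,X_t,Z_{s,t})=\mathcal E(\PP)-\int u\,d(\nu-\mu)=\mathcal E(\PP)-\mathcal J .
\]
Suppose that this vanishes. Keeping only the intervals of length $h$ and averaging over $U$, we get
\[
\E\int_0^{(\zeta-h)^+}\Delta(X_s,X_{s+h},Z_{s,s+h})\,ds=0 .
\]
This holds for all rational $h>0$, so continuity and \eqref{e:contact} give \eqref{e:allst}. As $q_1+q_2=\mathrm{Id}$, it follows that $M_t=Z_{0,t}-X_0=q_1(X_t)-q_1(X_0)$, and then $N_t=q_2(X_t)-q_2(X_0)$.
\end{proof}

\begin{corollary}\label{c:rep}
Every minimiser $\rho=a\abs\rho$ is the field of a $u$-bimartingale $\PP$ from $\mu$ to $\nu$ which is a two-way diffusion with coefficients $a,0$ and has $m_\PP=\abs\rho$. Every $u$-bimartingale from $\mu$ to $\nu$ has energy $\mathcal J$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{p:paths} with $m=\abs\rho$ and $b=0$. Then
\[
\mathcal J\leq\mathcal E(\PP)=m_\PP(\R^n)\leq\norm\rho_1=\mathcal J .
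\]
So $m_\PP=\abs\rho$, and Lemma \ref{l:energy} proves the first claim. For any $u$-bimartingale from $\mu$ to $\nu$, the two martingale properties give
\[
\E\norm{M_\zeta}^2=\int\norm{q_1}^2\,d(\nu-\mu),\qquad \E\norm{N_\zeta}^2=\int\norm{q_2}^2\,d(\mu-\nu).
\]
Thus they all have the same energy. Since a minimiser exists, one of them has energy $\mathcal J$.
\end{proof}

\begin{proposition}\label{p:itin}
Let $\PP$ be a $u$-bimartingale from $\mu$ to $\nu$. There are stopping times $0=\tau_0\leq\dots\leq\tau_{2n+1}=\zeta$ such that almost surely the following holds. Whenever $\tau_j<\tau_{j+1}$, there is a cell $F_j$ of signature $n-j$ with $X_t\in F_j$ for all $t\in[\tau_j,\tau_{j+1}]$, and $X_t\in\ri F_j$ for almost all such $t$.
\end{proposition}

\begin{proof}
By Corollary \ref{c:rep} and Lemma \ref{l:energy}, \eqref{e:allst} holds. Fix $s\leq t$. Given $\mathcal F_s$, the point $Z_{s,t}$ has mean $X_s$, so Lemma \ref{l:cells}\ref{i:bary} gives $Z_{s,t}\in F(X_s)$ almost surely. Cells are closed, so for fixed $s$ this holds for all $t\geq s$ at once. By Fubini's theorem, almost surely it holds for almost every $s$ and all $t\geq s$.

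The measure $\hat\PP$ is a $(-u)$-bimartingale from $\nu$ to $\mu$, and $-u$ has the same cells as $u$. Hence almost surely $Z_{s,t}\in F(X_t)$ for almost every $t\leq\zeta$ and all $s\leq t$.

Thus almost every path has a set of times of full measure in $[0,\zeta]$ such that Lemma \ref{l:cells}\ref{i:order} applies to $(X_s,X_t,Z_{s,t})$ for all $s\leq t$ in this set. Along this set the signature of $F(X_t)$ does not increase, and the cell changes only when the signature drops. The times
\[
\tau_j=\zeta\wedge\inf\Big\{t\mid\int_0^{t\wedge\zeta}\mathbf 1\{\sig F(X_s)\leq n-j\}\,ds>0\Big\}
\]
therefore have the required property for almost all $t$. The assertion for all $t$ follows by continuity.
\end{proof}

\begin{remark}
The triple $(X_0,X_\zeta,Z_{0,\zeta})$ is an optimal plan. Its third point $q_2(X_0)+q_1(X_\zeta)$ lies in every cell $F_j$. Indeed, for almost every $t\in(\tau_j,\tau_{j+1})$ the points $Z_{0,t}$ and $Z_{t,\zeta}$ lie in $F_j$, so \eqref{e:allst} and Lemma \ref{l:cells}\ref{i:prod} apply. In \cite[Theorem 5.1]{C} a plan links two leaves that meet at the third point. A path of a general minimiser may also pass through other cells that contain this point.
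\end{remark}

\subsection{Proof of Theorem \ref{t:min}}

\begin{proof}[Proof of Theorem \ref{t:min}]
The equivalence of \ref{i:min} and \ref{i:bim} follows from Lemmas \ref{l:dynkin} and \ref{l:energy} and Corollary \ref{c:rep}.

\emph{Condition \ref{i:point} implies \ref{i:min}.} Let $v\in V(F(x))_1$. For some $t>0$ we have $q_2(x\pm tv)=q_2(x)$. Monotonicity of $q_2$ between $y$ and $x\pm tv$ gives
\[
t\,\abs{\langle q_2(y)-q_2(x),v\rangle}\leq\langle q_2(y)-q_2(x),y-x\rangle\leq\norm{y-x}^2\quad\text{for all }y.
\]
So the gradient of $\langle q_2,v\rangle*\kappa_\eps$ at $x$ is $O(\eps)$. For $u_\eps=u*\kappa_\eps$ this means that $D^2u_\eps(x)v\to v$. Likewise $D^2u_\eps(x)v\to-v$ for $v\in V(F(x))_2$. Under \ref{i:point}, therefore, $\langle D^2u_\eps,a\rangle\to1$ boundedly and $\abs\rho$-almost everywhere.

The equation $\dv^2\rho=\nu-\mu$ can be tested with $u_\eps$, because the Hessians of the cut-offs $\chi(\cdot/R)u_\eps$ stay bounded as $R\to\infty$. Letting $\eps\to0$ we obtain $\int u\,d(\nu-\mu)=\norm\rho_1$. This argument did not use the optimality of $u$. By \eqref{e:dual}, it shows that both $\rho$ and $u$ are optimal.

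\emph{Cutting the paths.} Let $\rho$ be a minimiser. Take $\PP$ from Corollary \ref{c:rep} and $\tau_j,F_j$ from Proposition \ref{p:itin}. Let $\omega_j\in\Omega$ be the part of the path between $\tau_j$ and $\tau_{j+1}$, with time, $M$ and $N$ restarted at zero. For a Borel union $A$ of relative interiors of cells put
\[
B_j(A)=\{\tau_j<\tau_{j+1},\ \ri F_j\subset A\}.
\]
The indicator of this event is almost surely the limit of $k\int_{\tau_j}^{(\tau_j+1/k)\wedge\tau_{j+1}}\mathbf 1_A(X_t)\,dt$ as $k\to\infty$. The filtration is right-continuous, so $B_j(A)\in\mathcal F_{\tau_j}$. By optional sampling, under the restriction of $\PP$ to $B_j(A)$, the $M$-component of $\omega_j$ is a martingale with the quadratic variation in \eqref{e:diff}.

Replacing $u$ by $-u$ changes the sign of the signature. Hence the reversal of $\omega_j$ is the part with index $2n-j$ of the reversed path, and $B_j(A)$ is the event $B_{2n-j}(A)$ for that path. The same argument then applies in the backward direction. We conclude that
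\[
\PP^A=\sum_{j=0}^{2n}(\omega_j)_\#\big(\mathbf 1_{B_j(A)}\PP\big)
\]
is a two-way diffusion with coefficients $a,0$. Its occupation measure is $\mathbf 1_A\abs\rho$, and its field is $\mathbf 1_A\rho$.

\emph{The load estimate.} By Lemma \ref{l:dynkin},
\[
\dv^2(\mathbf 1_A\rho)=\E\sum_{j=0}^{2n}\mathbf 1_{B_j(A)}\big(\delta_{X_{\tau_{j+1}}}-\delta_{X_{\tau_j}}\big).
\]
There are at most $2n+1$ non-degenerate intervals $[\tau_j,\tau_{j+1}]$, so the union of those selected by $A$ has at most $n+1$ components. The sum telescopes over each component. Hence $\norm{\dv^2(\mathbf 1_A\rho)}_{TV}\leq2(n+1)$, which is \eqref{e:load} when $\mu$ and $\nu$ are mutually singular. If $\mu=\nu$, then $\rho=0$. In the remaining case we subtract $\mu\wedge\nu$ from both measures and normalise; this only rescales $\rho$ and keeps $u$ optimal. Sharpness is shown in Example \ref{x:sharp}.

\emph{Disintegration.} Write
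\[
\sum_{j=0}^{2n}(F_j,\omega_j)_\#\big(\mathbf 1_{\{\tau_j<\tau_{j+1}\}}\PP\big)=\theta(dF)\,\PP_F(d\omega),
\]
where each $\PP_F$ is a probability measure. The mass of $\theta$ is at most $2n+1$. For Borel $\mathcal C\subset CC(\R^n)$ we have $\int_{\mathcal C}\PP_F\,d\theta=\PP^A$ with $A=\{x\mid F(x)\in\mathcal C\}$. For almost every $F$, the lifetime and the squared suprema of $\norm X,\norm M,\norm N$ are $\PP_F$-integrable. The martingale properties and the formulae for the quadratic variations then amount to countably many linear identities: those of Step 4 in the proof of Proposition \ref{p:paths}, with rational times and $\Phi$ in a countable determining class. As $\mathcal C$ is arbitrary, $\PP_F$ is a two-way diffusion with coefficients $a,0$ for $\theta$-almost every $F$.

Let $\mu_F,\nu_F$ be the laws of the endpoints under $\PP_F$, and let $\rho_F=a\,m_{\PP_F}$. The formulae for $\rho$ and $\nu-\mu$ follow by summing over $j$. We also have $\abs\rho=\int m_{\PP_F}\,d\theta$, and $m_{\PP_F}$ is concentrated on $\ri F$. Under $\PP_F$ the path lies in $F$, so Lemma \ref{l:cells}\ref{i:prod} gives
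\[
M=P_{V(F)_1}(X-X_0),\qquad N=P_{V(F)_2}(X-X_0).
\]
Hence the endpoints form a bimartingale coupling, and \ref{i:b} follows from \cite[Theorem 3.13]{C}. By \eqref{e:diff}, the ranges of $a^+$ and $a^-$ lie in $V(F)_1$ and $V(F)_2$ at $m_{\PP_F}$-almost every point. This proves that \ref{i:min} implies \ref{i:point}. Together with Lemma \ref{l:dynkin} it shows that $\rho_F$ satisfies \ref{i:point} for the pair $\mu_F,\nu_F$, which gives \ref{i:a}.

Finally, computing the second moments of $X_0+M_\zeta=X_\zeta-N_\zeta$ under $\PP_F$ in two ways yields
\[
C_F=\int\big(M_\zeta M_\zeta^*-N_\zeta N_\zeta^*\big)\,d\PP_F .
\]
The two terms have orthogonal ranges, so $\frac12\norm{C_F}_1=\mathcal E(\PP_F)=m_{\PP_F}(\R^n)$. Integration against $\theta$ gives \eqref{e:cost}.
\end{proof}

\begin{example}\label{x:sharp}
Let $n\geq2$ and $u(x)=\frac12\sum x_i\abs{x_i}$. The cells are the faces of the orthants. The space $V(F(x))_1$ is spanned by the $e_i$ with $x_i>0$, and $V(F(x))_2$ by the $e_i$ with $x_i<0$.

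Starting from $(1,\dots,1)$, draw a polygonal line with three sides for each $i=1,\dots,n$ in turn. The first side decreases $x_i$ to $0$. The second decreases some other coordinate without changing its sign. The third decreases $x_i$ to $-1$. All vertices are distinct, since the sum of the coordinates decreases.

Fix $\eps\in(0,1)$. To the side from $p$ to $p'$ assign the measure
\begin{align*}
(1-\eps)T(p,p')+\eps T(p,w),&\quad\text{where }p=(1-\eps)p'+\eps w,\quad\text{or}\\
-(1-\eps)T(p',p)-\eps T(p',w),&\quad\text{where }p'=(1-\eps)p+\eps w,
\end{align*}
according as the moving coordinate is positive or negative on that side. This measure is concentrated on the same open face as the interior of the side. Its double divergence is $\delta_{p'}-\delta_p$, up to $2\eps$ in total variation.

The sum $\rho$ of these measures satisfies \ref{i:point}. After normalisation it is therefore a minimiser for its own load, with optimal potential $u$. Let $A$ be the union of the open orthants. Passing from $\rho$ to $\mathbf 1_A\rho$ removes exactly the $n$ middle sides, so
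\[
\norm{\dv^2\rho}_{TV}=2+O(\eps),\qquad\norm{\dv^2(\mathbf 1_A\rho)}_{TV}=2(n+1)+O(\eps).
\]
Thus $n+1$ is the best constant in \eqref{e:load}. The proof of \eqref{e:load} shows also that, for small $\eps$, some paths visit $2n+1$ cells.
\end{example}

\section{A minimiser without bars}\label{s:rough}

A martingale that always moves tangentially to a family of curved lines nevertheless crosses them. This mechanism is familiar from the game interpretation of motion by curvature \cite{KSe}. We use it to build networks that a martingale crosses with little sideways motion, while every curve crossing them is very long.

\subsection{A planar network}

Fix an integer $l\geq1$ and put $s_i=l-\operatorname{dist}(i,4l\Z)$ for $i\in\Z$. This sequence has period $4l$, mean zero and mean square $\bar s=(2l^2+1)/6\geq l^2/3$. It satisfies $\abs{s_i}\leq l$ and $\abs{s_{i+1}-s_i}=1$.

Let $G$ be the union of the segments joining each $(i,j)\in\Z^2$ to $(i,j)\pm(1,s_i)$. Between the columns $i$ and $i+1$ the segments have slopes $s_i$ and $s_{i+1}$. These differ by one, so the segments meet only at lattice points, and $G$ is a plane graph with vertex set $\Z^2$. The \emph{simple walk} on $G$ moves from $(i,j)$ to $(i,j)\pm(1,s_i)$ with equal probabilities. It is a martingale.

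For a line $\ell\subset\R^2$ choose Cartesian coordinates $(x^\perp,x^\parallel)$ with $\ell=\{x^\perp=0\}$. For $\eps\in(0,1)$ let $G_\ell$ be the image of $G$ under $(i,j)\mapsto(\eps^2i/l,\eps j/l^2)$. Its edges have length at most $2\eps$, and its vertices form a rectangular grid with sides at most $\eps$.

\begin{lemma}\label{l:net}
The network $G_\ell$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{i:side} Run the simple walk on $G_\ell$ until $x^\parallel$ leaves an interval of length $R$. This happens almost surely, and the largest displacement of $x^\perp$ up to that time has second moment at most $C_R\eps^2$, where $C_R$ depends only on $R$.
\item\label{i:long} If $x^\parallel$ changes by at least $4\eps$ between the endpoints of a curve in $G_\ell$, then the $r$-variation of the curve is at least $\eps^{2r}l^{2-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
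Since $s_i^2-\bar s$ has mean zero, there is a $4l$-periodic function $\psi$ with
\[
\tfrac12\big(\psi(i+1)+\psi(i-1)\big)-\psi(i)=s_i^2-\bar s .
\]
Its second differences are bounded by $2l^2$, so its oscillation is at most $32l^4$. For the simple walk $(i_k,j_k)$, the process $(j_k-j_0)^2-\psi(i_k)-k\bar s$ is a martingale. Up to the exit time $\tau$ we have $\abs{j_k-j_0}\leq Rl^2/\eps+l$. Optional stopping gives
\[
\bar s\,\E\tau\leq(Rl^2/\eps+l)^2+32l^4,
\]
so $\E\tau\leq C'_Rl^2/\eps^2$. By Doob's inequality, the second moment in \ref{i:side} is at most $4\eps^4l^{-2}\E\tau\leq4C'_R\eps^2$.

For \ref{i:long}, let $g(i+1)-g(i)=s_i$. The oscillation of $g$ is $l^2$, and $j-g(i)$ changes by at most one along each edge. An edge changes $x^\parallel$ by at most $\eps$, so the first and the last vertex visited by the curve differ by at least $2l^2$ in $j$. Their distance in the graph is therefore at least $l^2$. The curve thus passes at least $l^2$ times from a vertex to an adjacent one, and each passage changes $x^\perp$ by $\eps^2/l$.
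\end{proof}

\subsection{Roughening a martingale}

By a \emph{walk} we mean a planar martingale $Y_0=0,Y_1,\dots,Y_k$ each of whose increments, given the past, either vanishes or takes exactly two values. We write $Y_{\mathrm{end}}=Y_k$. The \emph{trace} of $Y$ is the union of the finitely many possible segments $[Y_{i-1},Y_i]$. The measure $\rho_Y=\E\sum_iT(Y_{i-1},Y_i)$ is positive semi-definite, is carried by the trace, and satisfies
\begin{equation}\label{e:walk}
\dv^2\rho_Y=\operatorname{law}(Y_{\mathrm{end}})-\delta_0,\qquad\norm{\rho_Y}_1=\tfrac12\E\norm{Y_{\mathrm{end}}}^2 .
\end{equation}

For an integer $L\geq1$, call a compact set \emph{$L$-rough} if every curve in it of diameter at least $1/L$ has $(2-1/L)$-variation greater than $L$.

An $L$-rough set has an $L$-rough compact neighbourhood. Indeed, a curve with $r$-variation at most $L$ can be parametrised on $[0,1]$ so that $\norm{\gamma(t)-\gamma(s)}^r\leq L\abs{t-s}$. If every neighbourhood contained such a curve of diameter at least $1/L$, with $r=2-1/L$, then by the Arzel\`a--Ascoli theorem so would the set.

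\begin{lemma}\label{l:rough}
Let $Y$ be a walk with trace in an open set $O$, let $c<\E\norm{Y_{\mathrm{end}}}^2$, and let $L\geq1$. Then there is a walk $Y'$ whose trace is $L$-rough and lies in $O$, and such that $\E\norm{Y'_{\mathrm{end}}}^2>c$.
\end{lemma}

\begin{proof}
The walk $Y$ has finitely many possible \emph{moves}, each from a point $x$ to one of two points $y^-,y^+$, with $x$ strictly between them. Let $\mathcal L$ be the set of lines that carry these moves. Let $W$ be the finite set of all values of $Y$ and all intersection points of distinct lines of $\mathcal L$.

Choose $\beta<1/(4L)$ such that the closed balls of radius $2\beta$ about the points of $W$ are disjoint. For $d>0$ let $\ell^d$ be the closed $d$-neighbourhood of $\ell$. Choose $d\leq\beta/4$ such that the closed $d$-neighbourhood of the trace lies in $O$, and such that the strips $\ell^d$ of distinct lines of $\mathcal L$ meet only within distance $\beta$ of $W$. Let $\eps\leq d/4$ and $l\geq1$.

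We imitate the moves of $Y$ one after another. Suppose that the next move goes from $x$ to $y^\pm$ along $\ell$, and that we are at $x'$. Two martingale steps, parallel to the coordinate axes of $\ell$, take us to a corner of a rectangle of the grid of $G_\ell$ that contains $x'$. We then run the simple walk on $G_\ell$ until $x^\parallel$ leaves the open interval between the coordinates of $y^-$ and $y^+$. We record $y^-$ or $y^+$ according to the side of exit, and go on to the move that $Y$ makes after the recorded history. The imitation is abandoned, and the process stays where it is, if $\norm{x'-x}>d/2$ at the start of a move, or if during the move its distance from $[y^-,y^+]$ exceeds $d/2$.

This defines a martingale with the permitted type of increments, which stops almost surely. Its segments lie in $O$. The preliminary steps lie within distance $d$ of $W$, and all other steps lie in the sets $G_\ell\cap\ell^d$.

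During the imitation of a move, $x^\parallel$ is a bounded martingale that overshoots the interval by at most $\eps$, while Lemma \ref{l:net}\ref{i:side} controls $x^\perp$. Induction on the number of moves now gives the following as $\eps\to0$, uniformly in $l$. The probability of abandoning tends to zero, the distance between the position at the end of each move and the recorded point tends to zero in probability, and the law of the recorded history tends to the law of $Y$. We may therefore fix $\eps$ so that, for every $l$, the final position has second moment greater than $c$. Next, with $r=2-1/L$, we fix $l$ such that $\eps^{2r}l^{2-r}>L$. Stopping at a sufficiently large deterministic time gives a walk $Y'$ with $\E\norm{Y'_{\mathrm{end}}}^2>c$.

Let $\gamma$ be a curve in the trace of $Y'$ with diameter at least $1/L>4\beta$. Being connected, it contains a point $p$ at distance greater than $2\beta$ from $W$. Some part of $\gamma$ joins $p$ to the circle $\partial B(p,\beta)$ inside the closed disc. This part stays at distance greater than $\beta$ from $W$, where the closed sets $G_\ell\cap\ell^d$ cover the trace and are pairwise disjoint. So it lies in one of them. Between its endpoints $x^\perp$ changes by at most $2d\leq\beta/2$, and hence $x^\parallel$ changes by at least $\beta/2\geq4\eps$. By Lemma \ref{l:net}\ref{i:long}, the $r$-variation of $\gamma$ exceeds $L$.
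\end{proof}

\subsection{Proofs of Theorem \ref{t:rough} and Corollary \ref{c:jets}}

\begin{proof}[Proof of Theorem \ref{t:rough}]
Let $Y^0$ be the walk with one symmetric step to $\pm e_1$, and let $O_0=B(0,2)$. By Lemma \ref{l:rough} and the remark before it, we can choose inductively walks $Y^L$ and open sets $O_L$ such that $\E\norm{Y^L_{\mathrm{end}}}^2>1/2$, the trace of $Y^L$ lies in $O_L$, and $\overline{O_L}$ is an $L$-rough subset of $O_{L-1}$. Put $K=\bigcap_L\overline{O_L}$.

Along a subsequence, $\rho_{Y^L}$ and the law of $Y^L_{\mathrm{end}}$ converge weakly to measures $\rho$ and $\nu$ carried by $K$. The measure $\rho$ is positive semi-definite and $\nu$ has barycentre $0$. By \eqref{e:walk},
\[
\dv^2\rho=\nu-\delta_0,\qquad\norm\rho_1=\operatorname{tr}\rho(\R^2)=\int\tfrac12\norm x^2\,d\nu(x)\geq\tfrac14 .
\]
By \eqref{e:dual}, with the potential $\frac12\norm\cdot^2$, the measure $\rho$ is a non-zero minimiser.

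If a non-constant curve in $K$ had finite $r$-variation for some $r<2$, then its $(2-1/L)$-variations would remain bounded as $L\to\infty$. This is impossible, since $K$ is $L$-rough for every $L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:jets}]
A continuous functional that annihilates all the triples is given by a scalar, a vector and a matrix measure $f,J,\rho$ on $K$ with $\dv^2\rho-\dv J=-f$. By the Hahn--Banach theorem it suffices to show that they vanish. Write $\rho=am$ and $J=bm$ with $m=\abs\rho+\abs J$. By Theorem \ref{t:smirnov}, $m$ is the occupation measure of a two-way diffusion $\PP+\QQ$ with coefficients $a,b$. Its paths of positive lifetime lie in $K$, so almost all paths $X$ are constant.

For Borel $A$, the event $\{X_0\in A\}=\{X_\zeta\in A\}$ is then known at time zero in both directions. Restricting to it gives a two-way diffusion with occupation measure $\mathbf 1_Am$ and with equal initial and final laws. By Lemma \ref{l:dynkin},
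\[
\int_A\big(\langle D^2\phi,a\rangle+\langle D\phi,b\rangle\big)\,dm=0\qquad\text{for all }\phi\in\mathcal C_c^\infty(\R^n).
\]
Taking $\phi$ linear near $K$ gives $J=0$. Taking it quadratic gives $\rho=0$, and then $f=0$.

For the last assertion, embed in $\R^n$ the planar set $K$ constructed in the previous proof. It carries a non-zero annihilating functional. It contains no non-constant curve that is H\"older continuous with an exponent above $1/2$, as such a curve has finite $r$-variation for some $r<2$.
\end{proof}

\end{document}
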